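# A Nearly Quadratic Threshold for Extinction and Immigration in Rank-Based Parameter Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The genetic algorithm of Yao and Sethares keeps only its best chromosome when it stagnates. The worst-case cost of this rule is studied for algorithms that see only ranks but may use arbitrary operators. Let there be $h$ parameters with a fixed number $M$ of levels each. If only $o(h^2/\log^4 h)$ evaluations without improvement are tolerated, then exact identification of some badly conditioned linear filter with arbitrarily small noise takes at least $M^{(1-o(1))h}/\chi$ generations with high probability, where $\chi$ is the redundancy of the encoding. This is nearly the cost of blind search. The same holds for a noise-free logistic unit. In contrast, a tolerance of order $h^2\log^2 h$ lets a computationally unrestricted algorithm solve every linear problem without ties in $O(h)$ generations with high probability.**

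## I. Introduction

A lower bound is proved for genetic algorithms (GAs) that estimate filter parameters and respond to stagnation by discarding everything except their best chromosome. Yao and Sethares [1] call this operator *extinction and immigration* and liken it to resetting a covariance matrix. They prove that the error of their GA converges in probability to zero when the true parameters are representable. They also observe empirically that the number of generations grows about linearly with the number $h$ of parameters. We ask how far their guarantee could be improved by better encodings, crossover or mutation, if selection by rank and extinction are retained.

Similar restarts occur in the micro-GA [2] and in CHC [3]. Convergence of elitist GAs was studied by Rudolph [4], and particular evolutionary algorithms are known to need exponential time on some quadratic functions [5]. The closest general result is due to Doerr and Lengler [6]. They prove exponential lower bounds for all elitist algorithms with one parent and one child, on classes in which the two best points can be placed freely and interchanged. Their bounds do not apply to the GA of [1], which carries inferior chromosomes between extinctions. Lower bounds under memory restrictions are also known for parity learning [7], for finding null vectors in a stream [8], and for convex optimization and feasibility [9], [10]. Those results limit memory at all times, whereas here it is unlimited between extinctions.

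Let $N$ be the population size and $L$ the number of generations tolerated without improvement. We call $NL$ the *patience*. For a fixed word length, we determine the critical patience up to logarithmic factors. Below order $h^2/\log^4 h$, no choice of operators is substantially better than blind search in the worst case, even on strictly convex quadratic errors (Theorem 3.1). With $N$ of order $h^2\log h$, $L$ of order $\log h$, and unrestricted computation, a linear number of generations suffices for quadratic errors without ties (Theorem 3.2). To our knowledge, no such threshold was known.

Several ideas are borrowed. Trapping an elitist algorithm among indistinguishable optima comes from [6]. Bounding a short segment of a computation and summing over its starting states goes back to Borodin and Cook [11]. The upper bound uses the sieve of Cohen-Addad *et al.* [13], which builds on Kane *et al.* [12]; only the analysis of its stagnation is new.

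Section II defines the problems and algorithms. Section III proves the bounds, Section IV gives examples, and Section V states what remains open.

## II. Filters and the GA with Extinction

### A. Problem Statement

Logarithms are to base 2. Let $X=\{0,\dots,M-1\}^h$ with $h,M\ge2$, and put $n=h\log M$. The filter with true parameter vector $z\in X$ is

$$y(k)=\sigma(U_k\cdot z)+\omega(k),\qquad k=1,\dots,d, \tag{2.1}$$

where $\omega$ is noise and the regressors $U_k\in\mathbb R^h$ are arbitrary nonzero vectors. This describes a unit with $h$ inputs, or a scalar-input FIR filter whose taps are $d$ samples apart. The error of an estimate $x$ is

$$e(x)=\frac1d\sum_{k=1}^d\bigl(y(k)-\sigma(U_k\cdot x)\bigr)^2. \tag{2.2}$$

A *linear problem* has $\sigma(v)=v$. Its *relative noise* is $\max_k|\omega(k)|/\|U_k\|$. A *logistic problem* has $\sigma(v)=1/(1+\exp(-v-1))$ and no noise.

A problem is *regular* if the regressors span $\mathbb R^h$, the values of $e$ on $X$ are distinct, and $z$ minimizes $e$ on $X$. The error of a regular linear problem is a strictly convex quadratic.

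Any other grid of $M$ equally spaced levels may be used. After the inputs are scaled, it is a translate of $X$, and translation does not affect the proofs.

### B. Features of the Algorithms

*1) Encoding:* The chromosomes form a finite set $\mathcal C$ with an arbitrary decoding map onto $X$. The *redundancy* is $\chi=|\mathcal C|/M^h$. Binary and Gray codes have $\chi=1$. The $B$-bit one's complement code of [1] has $M=2^B-1$ and $\chi=(1+1/M)^h$.

*2) Selection by Rank:* The algorithm learns the order of the errors of its chromosomes. It sees neither their values nor the data.

*3) Mating and Mutation:* These are unrestricted. All randomness is collected in a *seed*, which is independent of the problem and can be read at any time.

*4) Extinction:* The run is divided into *eras*. A generation is *improving* if it is the first one or lowers the least error seen in the run. An era must end after $L$ consecutive generations of that era fail to improve. One chromosome, the *survivor*, passes to the next era, and it may be reencoded.

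### C. Algorithm Statement

An *$(N,L)$ algorithm* has the following form.

1. Begin an era, knowing only the seed, the generation number, and the survivor, if there is one.
2. Evaluate at most $N$ chromosomes, chosen from this knowledge and everything learned in the current era.
3. Learn the joint ranking of the survivor and all chromosomes evaluated in this era.
4. Return to step 2 or end the era. Ending is compulsory after $L$ consecutive nonimproving generations in the era.
5. Choose as survivor any chromosome that decodes to the best point found so far, and return to step 1.

Let $\tau$ be the first generation in which $z$ is evaluated.

Algorithm GA2 of [1] applies extinction after at most $L_e$ generations without improvement. Counting the evaluation of the immigrants as a generation, it is an $(N,L_e+1)$ algorithm. Its stopping rule cannot reduce $\tau$ and will be ignored.

## III. Convergence Time of the GA

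The hard problems have a set $Z$ of very good points, each described by a *key* and a *label*. There are few keys, and they are hard to find. There are on the order of $h^2$ labels, ordered at random. An algorithm may learn every key on its way to $Z$. It then stagnates among the labels, and extinction leaves it with one key, probably the wrong one. The survivor is now so good that no later era lasts long enough to find another key.

The first proposition hides the order of $Z$ from an algorithm that has not reached $Z$. Let $b=(1,2M,\dots,(2M)^{h-1})$. Then $b\cdot v\ne0$ for every nonzero integer vector $v$ whose entries have absolute value less than $2M$.

*Proposition 3.1:* Let $z\in X$, let $\alpha(x)=a\cdot(x-z)$ with $a\ne0$, and let $Z=\{x\in X:\alpha(x)=0\}$. Let $Q$ be a positive definite quadratic form such that $Q(x-z)$ takes distinct values on $Z$. Order $X$ by placing $Z$ first, in increasing order of $Q(x-z)$, and then the remaining points in lexicographic order of

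$$\bigl(\alpha(x)^2,\ -\alpha(x),\ \alpha(x)\,b\cdot x\bigr). \tag{3.1}$$

This is the ranking of a regular linear problem with arbitrarily small relative noise, and also of a regular logistic problem. Both have true parameter $z$ and $d=h+1$.

*Proof:* Write $Q(v)=\sum_{j=1}^h(W_j\cdot v)^2$ and let $s>0$ be small. For the linear problem take

$$U_1=a+s^3b,\quad \omega(1)=s^2,\qquad U_{j+1}=s^2W_j,\quad \omega(j+1)=0.$$

With $\alpha=\alpha(x)$,

$$\begin{aligned} d\,e(x)&=\bigl(\alpha-s^2+s^3b\cdot(x-z)\bigr)^2+s^4Q(x-z)\\ &=\alpha^2-2s^2\alpha+2s^3\alpha\,b\cdot(x-z)+s^4\bigl(1+Q(x-z)\bigr)+O(s^5).\end{aligned} \tag{3.2}$$

Since $X$ is finite, for small $s$ any two points are ordered by the first coefficient in which they differ. Points with equal $\alpha$ share the term $\alpha\,b\cdot z$, so this is the stated order. It has no ties and begins with $z$. The $W_j$ span $\mathbb R^h$, and the relative noise tends to zero with $s$.

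For the logistic problem, multiply all these regressors by $s^2$ and remove the noise. Put $\mu=\sigma''(0)/\sigma'(0)=1-2\sigma(0)<0$. Near the origin,

$$\sigma(v)-\sigma(v')=\sigma'(0)(v-v')\Bigl(1+\tfrac\mu2(v+v')+O(v^2+v'^2)\Bigr).$$

Hence $d\,e(x)/(s^4\sigma'(0)^2)$ equals $s^4Q(x-z)+O(s^6)$ on $Z$. Off $Z$ it equals

$$\alpha^2+\mu s^2\alpha^2(\alpha+2a\cdot z)+2s^3\alpha\,b\cdot(x-z)+O(s^4). \tag{3.3}$$

Since $\mu<0$, the order is the same. □

The next proposition limits what a short era can find. Let $p_1,\dots,p_m$ be primes in $[2M,\bar p]$ with product $\Pi$. Let the *rows* $r_i$ be independent and uniform in $\{0,\dots,p_i-1\}^{h_0}$. Let $V$ be the set of nonzero vectors in $\mathbb Z^{h_0}$ whose entries have absolute value less than $M$. Its elements are distinct and nonzero modulo each $p_i$. Call $v\in V$ a *solution* if $r_i\cdot v\equiv0\pmod{p_i}$ for all $i$.

*Proposition 3.2:* Consider a decision tree of depth at most $T\ge1$ with at most $2^J$ leaves. Suppose that the branch taken at each node is a function of a single row and that each leaf names an element of $V$. For any $I>0$, put $H=(J+\log\Pi)/I$. Then

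$$P(\text{the named vector is a solution})\le 3T\,2^{m+I}\,\bar p^{\,3+H}/\Pi. \tag{3.4}$$

*Proof:* The inputs reaching a node form a product set $S_1\times\dots\times S_m$, so the rows remain independent given the node. Call row $i$ *light* at the node if $P(r_i\in S_i)\ge2^{-I}$. Call the node *typical* if its probability is at least $2^{-J}/\Pi$. At a typical node, at most $H$ rows are not light. Ancestors of typical nodes are typical, and the atypical leaves have total probability at most $1/\Pi$.

Say that a light row $i$ *favors* $v$ if

$$P(r_i\cdot v\equiv0 \bmod p_i\mid r_i\in S_i)>2/p_i.$$

To count such vectors, write $p=p_i$ and define, for $w\in\mathbb F_p^{h_0}$,

$$\phi(w)=E\bigl(\exp(2\pi\sqrt{-1}\,r_i\cdot w/p)\mid r_i\in S_i\bigr).$$

Parseval's identity gives $\sum_w|\phi(w)|^2\le2^I$. The conditional probability above equals $p^{-1}\sum_{j=0}^{p-1}\phi(jv)$. A favored $v$ therefore satisfies $\sum_{j=1}^{p-1}|\phi(jv)|>1$, and hence $\sum_{j=1}^{p-1}|\phi(jv)|^2>1/p$. Each $w$ equals $jv$ for fewer than $p$ such pairs $(j,v)$. Summing over $v$ shows that a light row favors at most $\bar p^{\,2}2^I$ vectors.

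A node *exposes* $v$ if some light row favors $v$ there. The root exposes nothing. Say that $v$ is *new* at a node if the node exposes $v$ and its parent does not. Only one set $S_i$ changes from parent to child. Thus at most $\bar p^{\,2}2^I$ vectors are new at a node, and each is favored by only one light row. At a typical node, a new vector is therefore a solution with conditional probability at most

$$q=2^m\bar p^{\,H+1}/\Pi.$$

The same bound holds at a typical leaf for any vector that the leaf does not expose.

If a typical leaf exposes the vector it names, that vector was new at some typical node on the path. The probabilities of all nonroot nodes sum to at most $T$. The probability of success is thus at most $1/\Pi+q+T\bar p^{\,2}2^Iq$, which gives (3.4). □

*Theorem 3.1:* For every $\delta\in(0,1)$ there are $c>0$ and $h_1$ such that the following holds for all $h\ge h_1$ and $M\ge2$. If

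$$NL\le c\,h^2/\log^4h, \tag{3.5}$$

then for every $(N,L)$ algorithm there is a regular linear problem, with $d=h+1$ and arbitrarily small relative noise, on which

$$P\bigl(\tau\le M^{(1-\delta)h}/\chi\bigr)\le\delta. \tag{3.6}$$

There is also a regular logistic problem on which (3.6) holds.

*Proof:* Put $\gamma=\delta/12$, $\nu=\lceil4/\delta\rceil$, $c=\gamma^3/(1000\nu)$, and $G=\lfloor M^{(1-\delta)h}/\chi\rfloor$. Throughout, $h$ is large in terms of $\delta$ alone. We construct a random problem and consider the first $G$ generations.

*Step 1: Parameters.* Let $\Lambda=\log(hM)$, so that $\Lambda/n\le2(\log h)/h$. Set

$$K=\lfloor\gamma h\rfloor,\quad m=\lfloor\gamma n/\Lambda\rfloor,\quad w=\lceil\Lambda/\log M\rceil,\quad h_0=h-2K-mw.$$

Then $\gamma n/(2\Lambda)\le m\le\gamma h$ and $mw\le2\gamma h$, so $h_0\ge(1-4\gamma)h$.

Define $p>0$ by $p^m=M^{h_0}/(4\nu)$. Since $n/2\le m\log p\le n$, we have $\Lambda/(2\gamma)\le\log p\le2\Lambda/\gamma$. By Bertrand's postulate, primes $p_1,\dots,p_m$ can be chosen successively so that $p^i\le p_1\cdots p_i\le2p^i$ for every $i$. Each lies in $[p/2,2p]$. With $\bar p=2p$,

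$$2M\le p_i\le\bar p,\qquad \log\bar p\le3\Lambda/\gamma,\qquad 2\nu\le M^{h_0}/\Pi\le4\nu. \tag{3.7}$$

*Step 2: Keys.* Choose rows $r_i$ as in Proposition 3.2 and independent uniform offsets $\beta_i\in\{0,\dots,p_i-1\}$. Together they form the *lock*. A vector $\xi\in\{0,\dots,M-1\}^{h_0}$ is a *key* if $r_i\cdot\xi+\beta_i\equiv0\pmod{p_i}$ for all $i$. Each vector is a key with probability $1/\Pi$, and these events are pairwise independent.

Call the lock *good* if it has between $\nu$ and $6\nu$ keys and no two distinct keys have an integer midpoint. By (3.7) and Chebyshev's inequality, the first condition fails with probability at most $2/\nu\le2/5$. At most $(5M^2/9)^{h_0}$ pairs of vectors have an integer midpoint, so the second fails with probability at most $16\nu^2(5/9)^{h_0}$. The lock is therefore good with probability at least $1/2$.

*Step 3: The problem.* Split $x\in X$ as $(\xi,t,\eta,\zeta)$. Here $\xi$ has $h_0$ coordinates, and $\eta$ and $\zeta$ have $K$ each. The block $t$ consists of $m$ groups of $w$ coordinates, read as base-$M$ integers $t_1,\dots,t_m$. Define

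$$\begin{gathered}\alpha_i(x)=r_i\cdot\xi+\beta_i-p_it_i\quad(i\le m),\\ \alpha_{m+1}(x)=\sum_j\eta_j-1,\qquad \alpha_{m+2}(x)=\sum_j\zeta_j-1.\end{gathered} \tag{3.8}$$

As in standard reductions to subset sum, combine these into $\alpha=\sum_i\Theta^{-i}\alpha_i$. Take $\Theta$ so large that, for all $x,x'\in X$, the sign of $\alpha(x)\pm\alpha(x')$ is that of the first nonzero $\alpha_i(x)\pm\alpha_i(x')$. Taking $x'=x$ gives the same rule for $\alpha(x)$.

The zero set $Z$ of $\alpha$ in $X$ is the common zero set of (3.8). At a point of $Z$, the block $\xi$ is a key, and $\eta,\zeta$ are unit vectors. The positions $(j,j')$ of their ones form the *label* of the point. Since $0\le r_i\cdot\xi+\beta_i<p_ihM\le p_iM^w$, each pair of a key and a label belongs to exactly one point of $Z$.

Suppose the lock is good. Let $\xi^{(1)},\dots,\xi^{(K)}$ run cyclically through its keys. Independently of the lock, choose a uniformly random ordering $\pi$ of the $K^2$ labels, with first label $(j_*,j'_*)$. Let $z\in Z$ have this label and the key $\xi^{(j_*)}$.

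With sums over $j\ne j_*$ and $j'\ne j'_*$, consider

$$\tfrac12\Bigl(\sum\eta_j-\sum\zeta_{j'}\Bigr)^2+\tfrac12\sum\eta_j^2+\tfrac12\sum\zeta_{j'}^2. \tag{3.9}$$

This form is positive definite in the variables that appear. It equals $0$ at the first label and $1$ at all others. Small changes to the coefficients of $\eta_j^2$, $\zeta_{j'}^2$ and $\eta_j\zeta_{j'}$ adjust those $K^2-1$ other values independently. We can therefore make it order the labels by $\pi$ while keeping it positive definite.

Next add a sufficiently small positive multiple of

$$\Bigl(b_0\cdot\bigl(\xi-\textstyle\sum_{j=1}^K\eta_j\xi^{(j)}\bigr)\Bigr)^2,$$

where $b_0$ consists of the first $h_0$ entries of $b$. This term separates the points of $Z$ with label $(j,j')$, because a tie between distinct keys $\xi,\xi'$ would force $\xi+\xi'=2\xi^{(j)}$. Finally add a still smaller positive multiple of $\|x-z\|^2$.

The result is a sum of squares of affine functions vanishing at $z$, so it equals $Q(x-z)$ for a positive definite form $Q$. Proposition 3.1 now gives a linear and a logistic problem with the same ranking. That ranking has three properties:

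- $Z$ precedes $X\setminus Z$, which is ordered by (3.1), independently of $\pi$.
- Points of $Z$ with different labels are ordered by $\pi$.
- Points of $Z$ with the same label are ordered independently of $\pi$.

*Step 4: Extinction leaves the wrong key.* Fix the seed and a good lock. A label is *met* when a point of $Z$ with that label is first evaluated. List the labels in the order met, using position to order those met in the same generation. Append the unmet labels in a fixed order.

By the three properties, each entry of the list is determined by the relative order under $\pi$ of the preceding entries. Thus $\pi$ can be recovered from the sequence of ranks along the list, and this sequence is a uniformly random permutation.

Call a label a *record* if it is better than all earlier labels in the list, and let $R$ count the records. In a random permutation, position $i$ is a record with probability $1/i$, independently of the other positions. Hence $E(2^R)=K^2+1\le h^2$. The event $A_1=\{R>3\log h\}$ has probability at most $1/h$.

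Let $g_0$ be the first generation that evaluates a point of $Z$; if there is none, then $\tau>G$. From $g_0$ on, each improving generation produces a new best point in $Z$ whose label is a record. Outside $A_1$, there are at most $6\nu R\le18\nu\log h$ such generations. A stretch of an era containing $u$ improving generations has at most $(u+1)L$ generations. Outside $A_1$, every era therefore makes at most

$$\ell=\lfloor19\nu NL\log h\rfloor\le19\nu c\,h^2/\log^3h \tag{3.10}$$

evaluations from $g_0$ on.

Let $A_2$ be the event that $(j_*,j'_*)$ is among the first $\ell$ labels in the list. Then $P(A_2)\le\ell/K^2$.

Let $A_3$ be the event that the era containing $g_0$ ends without meeting $(j_*,j'_*)$, but its survivor has the key $\xi^{(j_*)}$. Condition on the labels met by the end of that era and on their relative order. This fixes the survivor, and each unmet label is first in $\pi$ with probability $1/K^2$. At most $K\lceil K/\nu\rceil$ labels $(j,j')$ have $\xi^{(j)}$ equal to the survivor's key. Hence $P(A_3)\le1/\nu+1/K$.

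*Step 5: No other key is found.* Let $A_4$ be the following event. The lock is good, and for some $g\le G$ and some chromosome decoding into $Z$, an era begun in generation $g$ with that survivor would evaluate a point of $Z$ with a different key within its first $\ell$ evaluations. The choice ranges over all such starting states, whether or not the run reaches them.

Fix the seed, $\pi$, $g$, and a chromosome whose decoded first block is $\xi^0$. The probability that $\xi^0$ is a key is $1/\Pi$. Given this event, the rows remain independent and uniform, and $\beta_i$ is a function of $r_i$. The sign of $\alpha(x)\pm\alpha(x')$ can then be found by questioning the rows in turn until a nonzero sign appears. This takes at most $m$ questions and has at most $2m+1\le h$ outcomes.

Simulate the first $\ell$ evaluations of the era by a decision tree. For each evaluated point $x$, find the sign of $\alpha(x)$. If it is zero and $\xi\ne\xi^0$, stop and name $\xi-\xi^0$, which is a solution. Otherwise insert $x$ into the ranking by binary search. If the simulation finishes without stopping, name any element of $V$.

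Comparing $x$ with $x'$ requires only the two signs of $\alpha(x)\pm\alpha(x')$. If they are not both zero, they determine the comparison through (3.1). If both are zero, then both points lie in $Z$ and have the key $\xi^0$. They are then equal or are ordered by $\pi$.

The tree finds at most $\ell(1+2\lceil\log(\ell+1)\rceil)\le4\ell\log h$ signs. Proposition 3.2 therefore applies with

$$T=h^3,\qquad J=4\ell\log^2h\le76\nu c\,h^2/\log h,\qquad I=\gamma n.$$

Since $\log\Pi\le n$ and $n\ge h$, we have $3+H\le(2+J/h)/\gamma$. By (3.7),

$$(3+H)\log\bar p\le n\left(\frac{12\log h}{\gamma^2h}+\frac{456\nu c}{\gamma^2}\right)\le\gamma n.$$

Also $m\le\gamma n$ and $\Pi\ge2^{(1-4\gamma)n}/(4\nu)$. Summing over the $G|\mathcal C|\le2^{(2-\delta)n}$ starting states gives

$$P(A_4)\le2^{(2-\delta)n}\,\frac{3h^3\,2^{3\gamma n}}{\Pi^2}\le48\nu^2h^3\,2^{-\gamma n}. \tag{3.11}$$

*Step 6: Conclusion.* Suppose the lock is good and none of $A_1,\dots,A_4$ occurs. The era containing $g_0$ does not evaluate $z$, and its survivor has a key different from that of $z$. Every later era makes at most $\ell$ evaluations. By induction, all points of $Z$ that it evaluates have that same key. Thus $\tau>G$, and so

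$$P(\tau\le G\mid\text{good lock})\le\frac1h+\frac{\ell}{K^2}+\frac1\nu+\frac1K+96\nu^2h^32^{-\gamma h}.$$

The right side is at most $\delta/4+o(1)$. For large $h$, some good lock and some $\pi$ therefore satisfy (3.6). □

The gain over blind search is measured in [1] by an *efficiency index*. For exact identification with $B$ bits per parameter, it is

$$\lambda=\log\frac{2^{hB}}{hN\tau}. \tag{3.12}$$

*Corollary 3.1:* Let GA2 use $B\ge2$ bits per parameter and $N\ge2$. Suppose $h\ge h_1$ and (3.5) holds with $L=L_e+1$. There is a noise-free problem with exactly representable parameters on which, with probability at least $1-\delta$, the error is still positive after $M^{(1-\delta)h}/\chi$ generations and

$$\lambda\le\delta hB+\frac{3h}{2^B-1}. \tag{3.13}$$

Conversely, GA2 without its stopping rule has $E(\tau)\le2L\,2^{hB}$ on every regular problem.

*Proof:* Take the logistic problem of Theorem 3.1. When $\tau>M^{(1-\delta)h}/\chi$, we have $\lambda\le\delta n+2\log\chi$, and $2\log\chi\le3h/M$.

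For the converse, each era evaluates a fresh uniformly random chromosome. The expected number of eras up to $\tau$ is thus at most $2^{hB}$. There are at most $M^h$ improving generations, and $\tau$ is at most $L$ times the sum of these two counts. □

We now show that condition (3.5) is nearly the weakest possible. Fix a regular linear problem. Say that a nonempty set $Y\subseteq X$ *excludes* $x$ if $f(x)\ge\min_Yf$ for every quadratic polynomial $f$ that ranks $Y$ as $e$ does. This can be decided from the ranking of $Y$. A set excludes its own members, and enlarging it preserves exclusions.

The next proposition is the pigeonhole argument of [12], [13], included for completeness. Let $D=h(h+3)/2$, and let $k_0$ be the least positive integer with $2^{k_0-1}>(2k_0M^2)^D$. Then $k_0=O(h^2\log(hM))$.

*Proposition 3.3:* Draw $S=4k_0$ points independently and uniformly from a nonempty set $X'\subseteq X$. The expected number of points of $X'$ that they do not exclude is at most $|X'|/4$.

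*Proof:* We first show that, among any $k_0$ distinct points, one is excluded by the others. List them as $x_1,\dots,x_{k_0}$ in increasing order of error. Let $\Phi(x)\in\mathbb Z^D$ list the monomials of degrees one and two, and put $\Delta_i=\Phi(x_{i+1})-\Phi(x_i)$.

The $2^{k_0-1}$ subset sums of the $\Delta_i$ take at most $(2k_0M^2)^D$ values, so two coincide. Thus $\sum_{i\le j}\epsilon_i\Delta_i=0$ for some $j$ and some $\epsilon_i\in\{0,\pm1\}$ with $\epsilon_j=-1$. It follows that

$$\Phi(x_{j+1})-\Phi(x_1)=\sum_{i<j}(1+\epsilon_i)\Delta_i.$$

The coefficients are nonnegative, so $\{x_1,\dots,x_j\}$ excludes $x_{j+1}$.

Among $S+1$ draws, those not excluded by the rest are distinct and hence number fewer than $k_0$. By symmetry, the last draw is one of them with probability less than $1/4$. □

*Theorem 3.2:* There is an absolute constant $C$ with the following property. If

$$L\ge C\log n\quad\text{and}\quad NL\ge C\,h^2\log(hM)\log n, \tag{3.14}$$

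then some $(N,L)$ algorithm finds $z$ on every regular linear problem, with probability at least $1-2/h$, within $Cnh^2\log(hM)$ evaluations. If also $N\ge Ch^2\log(hM)$, it uses at most $\lceil n\rceil$ generations.

*Proof:* Start with $X_1=X$. In round $i$, evaluate $S$ independent uniform points of $X_i$, using $\lceil S/N\rceil$ generations. Delete the points they exclude to obtain $X_{i+1}$. Stop when this set is empty or after $\lceil n\rceil$ rounds. We analyze this process without extinction and then show that extinction is unlikely to interrupt it.

A point better than all those evaluated is never deleted. By Proposition 3.3, the probability that $z$ has not been evaluated by the end is at most $2^n4^{-\lceil n\rceil}\le1/h$.

Let $\theta_i$ count the points better than the best one found by the end of round $i$. Put $u=\lceil\log(h\lceil n\rceil(S+1))\rceil=O(\log n)$. Let $F_i$ be the event that round $i$ improves, $\theta_i\ge1$, and the next $u$ rounds all take place without improvement.

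Condition on the history before round $i$. On $F_i$, the best sample of round $i$ has rank $\theta_i+1$ in $X_i$, and $|X_{i+u}|\ge\theta_i$. There are two cases.

- If $\theta_i\le2^{-u}|X_i|$, then some sample has rank between $2$ and $2^{-u}|X_i|+1$ in $X_i$. This has probability at most $S2^{-u}$.
- Otherwise $|X_{i+u}|>2^{-u}|X_i|$. By Proposition 3.3 and Markov's inequality, this has probability at most $2^{-u}$.

Thus some $F_i$ occurs with probability at most $\lceil n\rceil(S+1)2^{-u}\le1/h$.

If none occurs, every run of nonimproving generations before $\tau$ is shorter than $(u+1)\lceil S/N\rceil$. By (3.14), this is at most $L$ when $C$ is large enough, so the first era need not end before $\tau$. The stated counts follow from $S=O(h^2\log(hM))$. □

## IV. Examples

*Example 4.1 (The Tuning of [1]):* Take $N=240$, $L_e=15$, and 13-bit genes. Condition (3.5) holds for every fixed $\delta$ once $h$ is large. Linear growth of $\tau$ would give $\lambda=(13-o(1))h$. On the problems of Corollary 3.1, however, $\lambda\le(13\delta+0.0004)h$ with probability at least $1-\delta$. No change of crossover or mutation avoids this worst case. The statement is asymptotic and says nothing about the small examples simulated in [1]. □

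*Example 4.2 (Quantization in Place of Noise):* Let $z'$ minimize (3.2) over $\mathbb R^h$. At $x=z+s^2U_1/\|U_1\|^2$ the value of (3.2) is $O(s^8)$, so $Q(z'-z)=O(s^4)$. Up to an additive constant, $e$ is the error of the noise-free linear filter with parameter $z'$. The lower bound therefore also applies to finding the best quantized estimate of a noise-free linear filter whose parameters are arbitrarily close to the grid. □

*Example 4.3 (One-Bit Parameters):* Let $M=2$. For each coordinate, append to the hard linear problem a sample whose regressor is $A$ times the corresponding unit vector and whose output is $A/2$. Each such sample adds the constant $A^2/4$ to the squared error on $X$, so the ranking is unchanged. As $A\to\infty$, the condition number of the input correlation matrix tends to 1. For one-bit parameters, the lower bound thus holds with nearly white input, at the price of relative noise $1/2$. □

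## V. Concluding Remarks

For rank-based algorithms with a fixed word length, the worst-case time for exact identification falls from nearly that of blind search to a polynomial as the patience passes $h^2$, up to logarithmic factors. This agrees with the covariance analogy of [1], since a covariance matrix has on the order of $h^2$ entries.

A factor of order $\log^6h$ separates the two bounds on the patience, and the gap widens if the word length grows. The upper bound counts evaluations only; its operators are not those of GA2 and may need exponential computation. The hard problems with small noise are badly conditioned, and their second-best estimates have very small errors. The lower bound does not cover linear filters that are both noise-free and exactly representable, or scalar-input filters with consecutive taps. These cases remain open.
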